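# Estimating the Optimal Set Centrality from Fewer than $k$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms for centrality maximization draw random hyper-edges, such as shortest paths, and look for $k$ nodes that meet as many of them as possible. With $o(k)$ samples, no algorithm can guarantee a constant-factor solution. We ask whether the optimal *value* can nevertheless be estimated, assuming it is bounded away from zero.

For hyper-edges of any fixed maximum size $b$, we determine the sample complexity at every approximation ratio. It is $\Theta(k/\log k)$ below $1-(1-1/b)^b$, and $\Theta(k)$ from that ratio on. The sublinear bound is attained by CentEx, an algorithm that evaluates a local packing procedure on a few prefixes of the sample and extrapolates the results by analytic continuation. If all nodes have centrality $O(1/k)$, then $k^{1-\Omega(1)}$ samples suffice below the threshold. We also show that the saving requires short hyper-edges. Already for $b$ polylogarithmic in $k$, every constant-factor estimate takes $\Theta(k\log b)$ samples, enough to solve the maximization problem itself. All lower bounds are unconditional.

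## 1 Introduction

Many centrality measures for sets of nodes are coverage probabilities. One draws a random *hyper-edge*, for example the interior of a shortest path, a short walk, or a triangle. The centrality of a set is the probability that it meets this hyper-edge [13, 25]. Centrality maximization asks for the most central set of at most $k$ nodes, and on large graphs it is solved from a sample of hyper-edges.

The optimal value $\mu$ has a special role in these algorithms. HEDGE [13] needs $\mu$ in advance to fix its sample size. Pellegrina's CentRA [18] removes this requirement by bounding $\mu$ in terms of the greedy solution on the current sample. The value is also of direct interest: it tells how much traffic $k$ monitors could observe, before one decides where to put them.

The optimum on a sample is uninformative until the sample has more than $k$ hyper-edges, since any $k$ non-empty hyper-edges can be met by $k$ nodes. Finding a good set also takes $\Omega(k)$ samples. This leads to the following question.

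> *Can the optimal centrality be estimated from a sample too small to reveal any good set?*

The answer depends on both the desired accuracy and the size of the hyper-edges.

**Our contributions.** Let $b$ bound the size of a hyper-edge, and let $\alpha_b=1-(1-1/b)^b$. For $\mu$ bounded away from zero, the number of samples needed to estimate $\mu$ within a constant ratio $a$ is as follows.

| | $0<a<\alpha_b$ | $\alpha_b\le a<1$ |
|---|---|---|
| fixed $b\ge2$ | $\Theta(k/\log k)$ | $\Theta(k)$ |
| $(\ln k)^{16}\le b\le k$ | $\Theta(k\log b)$ | $\Theta(k\log b)$ |

- We prove that the mean of any local statistic of a random hypergraph can be predicted at sample size of order $m\log m$ from $m$ samples (Section 4.1). No assumption is made on node frequencies or on dependence within a hyper-edge.
- We present CentEx (**Cent**rality estimation by **Ex**trapolation). For fixed $b$, it achieves every ratio below $\alpha_b$ with $O(k/\log k)$ samples and operations, fewer than it takes to write down a solution (Section 4.2).
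- We prove matching lower bounds (Section 4.3). The right column is $\Theta(k\log b)$ for all $b\ge2$. Thus the factor $\log b$ in the $O(k\log k\log b)$ bound of [18] is necessary even for estimation, and the factor $\log k$ can be removed.

The results are asymptotic. The constant in CentEx is very large, and we report no experiments. The lower bounds concern algorithms that, like HEDGE and CentRA, access a general hyper-edge space only through a sampler.

## 2 Related Work

Hyper-edge sampling for set centralities was developed by Yoshida [25] and Mahmoody et al. [13]. For constant accuracy and constant $\mu$, HEDGE uses $O(k\log n)$ samples on $n$ nodes. Pellegrina [18] adds data-dependent stopping and the bound $O(k\log k\log b)$. Xu et al. [23] reduce the number of sampled paths by dropping uniform accuracy over all sets. Kehne [9] shows that finding an additive $\varepsilon$-approximation to maximum coverage takes $\Theta(\varepsilon^{-2}k\log n)$ samples when $n\ge k^{1+\Omega(1)}$. All these methods output a set. We know of no earlier $o(k)$-sample estimator of $\mu$ with ratio approaching $\alpha_b$ for any $b\ge2$.

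For $b=1$, $\mu$ is the mass of the $k$ likeliest elements of a distribution. This case is closely tied to estimating and testing support size, where $k/\log k$ is the known rate [4, 21, 22]. Extrapolation in the sample size goes back to Good and Toulmin [5], and Orlitsky et al. [15] reach the horizon $m\log m$ for the number of unseen species. Eriksson [3] treats species counts with set-valued observations. These quantities are determined by individual frequencies, whereas $\mu$ depends on how hyper-edges overlap. Kong and Valiant [10] estimate optimal values in linear models from too little data to learn them. Kapralov et al. [7] estimate matching size from random edges.

Parnas and Ron [17] derived sublinear estimators from distributed algorithms, and Kuhn et al. [11] gave local approximation schemes for packing programs. Yoshida [24] showed that integrality gaps are the thresholds for constant-query approximation of bounded-degree constraint satisfaction problems. In those models one can query the neighborhood of a node, which a sampler does not allow. Czumaj et al. [2] recover neighborhood statistics of bounded-degree digraphs from a polynomially small sampled fraction, a phenomenon close to Theorem 4.5.

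Several of our tools are borrowed. Complex analysis was used for population recovery by Moitra and Saks [14]. Interpolation with Blaschke products is classical in optimal recovery [16]. Our packing procedure adapts the parallel method of Luby and Nisan and of Young [26]. The moment-matching distributions follow Špalek's dual polynomial for OR [20].

## 3 Preliminaries

### 3.1 Set Centralities

Let $V$ be a finite set of nodes. A *space* $\mathfrak H$ is a finite multiset of subsets of $V$, each of size at most $b$. Any distribution with rational probabilities can be represented in this way. For betweenness, $b$ is at most the vertex diameter. With $h$ uniform in $\mathfrak H$, define
$$f_{\mathcal S}(h)=\mathbf 1[\mathcal S\cap h\neq\emptyset],\qquad \mathcal C(\mathcal S)=\mathbb E_h f_{\mathcal S}(h),\qquad \mu=\max_{|\mathcal S|\le k}\mathcal C(\mathcal S).$$
Write $f_v=f_{\{v\}}$ and $\mathcal F=\{f_{\mathcal S}:|\mathcal S|\le k\}$. A sample consists of independent uniform draws from $\mathfrak H$.

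**Definition 3.1.** A number $\tilde\mu$ is an *$a$-estimate* if $a\mu\le\tilde\mu\le\mu$. Fix $a\in(0,1)$ and $\mu_0\in(0,a/54]$. Let $m_a(b,k)$ be the least number of samples from which some algorithm outputs an $a$-estimate with probability at least $2/3$, for every space with $\mu\ge\mu_0$.

The algorithm knows $V$, $b$ and $k$. It may be randomized, and its running time is unrestricted. Asymptotic constants may depend on $a$ and $\mu_0$. The regime $\mu=\Theta(1)$ is the one regarded as typical of real networks in [13, 18].

For comparison, *finding* a set with $\mathcal C(\mathcal S)\ge a\mu$ with probability $2/3$ requires $m\ge ak/2$ samples, even for $b=1$. To see this, let $\mathfrak H$ consist of the singletons of a random $k$-subset of a very large $V$. Then $\mu=1$, while any output has expected centrality at most $m/k+k/(|V|-m)$.

### 3.2 Fractional Relaxations

The linear relaxation of centrality maximization has value
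$$L=\max\Big\{\mathbb E_h\min\Big(1,\sum_{v\in h}x_v\Big):x\ge0,\ \sum_vx_v\le k\Big\}.$$

**Theorem 3.2 (Ageev and Sviridenko [1]).** $\alpha_bL\le\mu\le L$.

We work with the dual. For $s\ge0$, let
$$P(s)=\max\big\{\mathbb E_h\,y(h):\ y:\mathfrak H\to[0,1],\ \ \mathbb E_h[y(h)f_v(h)]\le s\ \text{ for all }v\big\}.$$
Since $\min(1,x)=\min_{y\in[0,1]}(1-y+yx)$, the minimax theorem gives $L=\min_{s\ge0}\{1+ks-P(s)\}$. A minimizer has $ks\le1$, and $P$ is non-decreasing. Hence, if $1/\varepsilon$ is an integer,
$$L\le\min_{\tau\in\{\varepsilon,2\varepsilon,\dots,1\}}\{1+\tau-P(\tau/k)\}\le L+\varepsilon.\tag{1}$$

## 4 CentEx: Centrality Estimation by Extrapolation

A local procedure could estimate $P(\tau/k)$ from a large constant times $k$ samples. CentEx predicts its answer without drawing that many. Section 4.1 develops the prediction method, Section 4.2 presents the algorithm, and Section 4.3 shows that it is optimal. All proofs are in the Appendix.

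### 4.1 Extrapolating Local Statistics

Let $\mathcal H$ be a multiset of hyper-edges, and let $\Delta\ge2$ and $T\ge1$ be integers. The degree of a node is the number of members of $\mathcal H$ containing it. The *pruned sample* $\mathcal H^\Delta$ consists of the hyper-edges whose nodes all have degree at most $\Delta$ in $\mathcal H$. Two hyper-edges are adjacent if they intersect.

A statistic $\Phi$ is *$(\Delta,T)$-local* if
$$\Phi(\mathcal H)=\sum_{h\in\mathcal H^\Delta}\phi\big(h,B_T(h)\big),$$
where $\phi$ takes values in $[0,1]$ and $B_T(h)$ is the ball of radius $T$ around $h$ in $\mathcal H^\Delta$. Let $\mathcal H_\lambda$ be a sample whose size is Poisson with mean $\lambda$, and set
$$g(\lambda)=\frac{\mathbb E\,\Phi(\mathcal H_\lambda)}{\lambda},\qquad Q=2(b\Delta)^{T+1}.$$

Evaluating one term of $\Phi$ may require checking that a great many hyper-edges are absent from the sample, but it uncovers at most $Q$ that are present. This controls $g$ on the whole right half-plane, uniformly over all spaces.

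**Lemma 4.1.** Let $\Phi$ be $(\Delta,T)$-local.

1. Adding one hyper-edge changes $\Phi$ by at most $Q$.
2. The function $g$ extends to an entire function, and $|g(z)|\le(|z|/\operatorname{Re}z)^Q$ whenever $\operatorname{Re}z>0$.
3. If $\mathcal C(\{v\})\le\eta$ for all $v$, then $|g(z)|\le e^{2Q\eta|z|}$ for all $z\in\mathbb C$.

Let $d\ge1$, let $m$ be a multiple of $2d$, and draw $h_1,\dots,h_m$. For $j=1,\dots,d$, put
$$m_j=\frac{(d+j)m}{2d},\qquad \hat g_j=\frac{\Phi(\{h_1,\dots,h_{m_j}\})}{m_j}.$$
For a target size $\lambda>m$, put $u_j=1-m_j/\lambda$ and define
$$\omega_j=(1-u_j^2)\prod_{i\ne j}\frac{u_i(1-u_iu_j)}{u_i-u_j},\qquad \hat g(\lambda)=\sum_{j=1}^d\omega_j\Big(\frac{m_j}{\lambda}\Big)^Q\hat g_j.\tag{2}$$

**Theorem 4.2.** For $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $\lambda>m$,
$$|\hat g(\lambda)-g(\lambda)|\le2^Qe^{-dm/(2\lambda)}+22^d\,Q\sqrt{\frac{\ln(2d/\delta)}{m}}.$$

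Taking $d$ to be a small multiple of $\ln m$ makes the second term vanish as $m$ grows. The first term then stays small up to $\lambda$ of order $(m\log m)/Q$.

### 4.2 CentEx Algorithm

Let $1/\varepsilon\ge2$ be an integer, and set $c=(b/\varepsilon)^2$ and $\Delta=(b/\varepsilon)^3$. The sample analogue of $P$ is
$$\nu(\mathcal H)=\max\Big\{\sum_{h\in\mathcal H}y_h:\ 0\le y_h\le1,\ \ \frac1c\sum_{h\ni v}y_h\le1\ \text{ for all }v\Big\}.$$
Write the upper constraints of $\nu(\mathcal H^\Delta)$ as $My\le\mathbf 1$, with one row for each hyper-edge and one for each node that occurs. The *price* of a hyper-edge is $\pi_h(y)=\sum_iM_{ih}e^{(My)_i}$. Set
$$J=\lceil\varepsilon^{-2}\ln(6bc)\rceil,\quad N=(1+\varepsilon)\varepsilon J,\quad R=\lceil2N\varepsilon^{-1}\ln(N\Delta)\rceil,\quad T=JR.$$

The procedure $\texttt{pack}(\mathcal H)$ starts from $y_h=1/\Delta$ for all $h\in\mathcal H^\Delta$ and runs $J$ phases of $R$ rounds each. In every round of phase $j$, all hyper-edges with price at most $\Lambda_j=2be^{\varepsilon j}$ simultaneously multiply their weight by $1+\varepsilon/N$. The procedure returns $\sum_hy_h/N$.

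**Lemma 4.3.** The statistic $\Phi=\texttt{pack}$ is $(\Delta,T)$-local, and for every $\lambda>0$,
$$P(c/\lambda)-6\varepsilon\le g(\lambda)\le P(c/\lambda).$$

CentEx combines this statistic with (1) and (2).

> **Algorithm 1: CentEx**
>
> **Input:** a sampler for $\mathfrak H$; parameters $b,k,\varepsilon$.
> **Output:** an estimate $\tilde\mu$ of $\mu$.
>
> 1. Set $d\leftarrow\lceil(\ln k)/20\rceil$. Let $m$ be the least multiple of $2d$ that is at least $4Q^2k/d$.
> 2. Draw $h_1,\dots,h_m$.
> 3. For $j=1,\dots,d$, set $\hat g_j\leftarrow\texttt{pack}(\{h_1,\dots,h_{m_j}\})/m_j$.
> 4. Set $\hat L\leftarrow\min_{\tau\in\{\varepsilon,2\varepsilon,\dots,1\}}\{1+\tau-\hat g(ck/\tau)\}$, using (2).
> 5. Return $\tilde\mu\leftarrow\alpha_b(\hat L-8\varepsilon)$.

**Theorem 4.4.** Let $\Gamma=100Q^2=\exp\big(O(\varepsilon^{-4}\log^4(b/\varepsilon))\big)$, and suppose $\ln k\ge\Gamma$. CentEx draws at most $\Gamma k/\ln k$ samples. With probability at least $1-e^{-\sqrt k}$,
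$$L-\varepsilon\le\hat L\le L+8\varepsilon\qquad\text{and}\qquad\alpha_b\mu-9\varepsilon\le\tilde\mu\le\mu.$$
For fixed $b$ and $\varepsilon$, it can be implemented with $O(k/\log k)$ arithmetic and dictionary operations.

A bound $\bar b$ on the *average* hyper-edge size is also enough. Replace every hyper-edge with more than $b=\lceil\bar b/\varepsilon\rceil$ nodes by the empty set. By Markov's inequality this lowers $\mu$ by at most $\varepsilon$, so $(1-1/e)\mu-10\varepsilon\le\tilde\mu\le\mu$. For betweenness, it therefore suffices that the sampled paths have bounded average length.

When no node is much more central than $1/k$, the saving becomes polynomial.

**Theorem 4.5.** For all $b,\varepsilon,K$ there is $\gamma>0$ such that the following holds for large $k$. If $\mathcal C(\{v\})\le K/k$ for all $v$, then the accuracy of Theorem 4.4 can be achieved with probability at least $1-1/k$ from $O(k^{1-\gamma})$ samples.

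### 4.3 Sample Complexity Bounds

We begin with an upper bound valid at every ratio. A standard counting argument sharpens the VC-dimension bound of [18].

**Lemma 4.6.** The VC-dimension of $\mathcal F$ is at most $2k\log_2(3b)$. Consequently $m_a(b,k)=O(k\log(2b))$ for every $a<1$.

This bound is tight as soon as the ratio reaches $\alpha_b$.

**Theorem 4.7.** If $b\ge2$ and $a\ge\alpha_b$, then $m_a(b,k)>(k\ln b)/10$. This holds even if every node has centrality at most $1/k$.

For the spaces of Theorem 4.5 with $K\ge1$, the complexity therefore jumps from $k^{1-\Omega(1)}$ to $\Theta(k)$ at the threshold.

For longer hyper-edges, Lemma 4.6 is tight at *every* constant ratio. We construct two families of spaces in which the individual nodes have exactly the same centralities. The most central nodes are spread over many hyper-edges in one family, and concentrated in few hyper-edges in the other.

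**Theorem 4.8.** For every $a\in(0,1)$, all sufficiently large $k$, and $(\ln k)^{16}\le b\le k$, we have $m_a(b,k)=\Omega(k\log b)$.

The remaining lower bound already holds for singletons. It is an instance of the support-size method of [21, 22], and we include a proof for completeness.

**Proposition 4.9.** For every $a\in(0,1)$ and $b\ge1$, we have $m_a(b,k)=\Omega(k/\log k)$.

For $a<\alpha_b$, apply Theorem 4.4 with $9\varepsilon\le(\alpha_b-a)\mu_0$. Together with the four results above, this proves every entry of the table in Section 1.

## 5 Conclusions

For short hyper-edges, the optimal centrality can be estimated before any good set can be found, and the ratios achievable in this way are exactly those below $\alpha_b$. Hyper-edges of polylogarithmic size already remove this advantage.

We have not determined the complexity below $\alpha_b$ when $b$ grows but stays under $(\ln k)^{16}$. This range includes logarithmic vertex diameter, and the exponent $16$ was not optimized. It is also open whether $\Gamma$ can be made polynomial in $b$ and $1/\varepsilon$, which would be a first step toward a practical estimator.

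## A Appendix

### A.1 Proofs of Section 4.1

**Proof of Lemma 4.1.** A hyper-edge of $\mathcal H^\Delta$ has at most $b\Delta$ neighbors in $\mathcal H$. A ball of radius $T$ therefore has at most $2(b\Delta)^T$ members.

*Part 1.* Add a hyper-edge $h$. If all its nodes had degree less than $\Delta$, the pruned sample gains $h$ and is otherwise unchanged. If not, the pruned sample gains nothing and loses at most $b\Delta$ hyper-edges, those containing a node of $h$ whose degree was exactly $\Delta$. A term of $\Phi$ can change only within distance $T$ of a gained or lost hyper-edge, measured in the larger of the two pruned samples. At most $Q$ terms change.

*Part 2.* Let $F(h,\mathcal H)$ be the term that an added hyper-edge $h$ contributes to $\Phi(\mathcal H+h)$, with value $0$ if $h$ is pruned. The multiplicities $n_e$ of the elements $e\in\mathfrak H$ in $\mathcal H_\lambda$ are independent Poisson variables with mean $\lambda/|\mathfrak H|$. The Poisson identity $\mathbb E[n\psi(n)]=\mathbb E[n]\,\mathbb E\psi(n+1)$ gives $g=\mathbb E_hg_h$, where
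$$g_h(z)=\sum_{\mathbf n}F(h,\mathbf n)\prod_{e\in\mathfrak H}\exp\Big(-\frac z{|\mathfrak H|}\Big)\frac{(z/|\mathfrak H|)^{n_e}}{n_e!}.$$
This series converges absolutely and locally uniformly, so $g_h$ is entire. It suffices to bound each $g_h$.

Make $r$ copies of every element of $\mathfrak H$, and encode a subset of the copies by $x\in\{0,1\}^{r|\mathfrak H|}$. With $p=z/(r|\mathfrak H|)$, let
$$g_{h,r}(z)=\sum_xF(h,x)\,p^{|x|}(1-p)^{r|\mathfrak H|-|x|}.$$
Group the terms by multiplicity vector. The weight of $\mathbf n$ is $\prod_e\binom r{n_e}p^{n_e}(1-p)^{r-n_e}$. As $r\to\infty$ it tends to the corresponding weight in $g_h(z)$, and its modulus is at most $\exp(|z|)\prod_e(|z|/|\mathfrak H|)^{n_e}/n_e!$. By dominated convergence, $g_{h,r}(z)\to g_h(z)$.

We compute $F(h,x)$ by a decision tree. To *examine* a hyper-edge known to be present, take its nodes $v$ in turn. Read the unread bits of the copies containing $v$ until either $\Delta+1$ present hyper-edges containing $v$ are known or no such bit remains. This reads at most $b\Delta$ ones in total. It decides whether the hyper-edge survives pruning and, if it does, finds all its neighbors.

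A breadth-first search from $h$ to depth $T$, expanding only surviving hyper-edges, examines at most $2(b\Delta)^T$ hyper-edges and determines $F(h,x)$. So every path of the tree reads at most $Q$ ones.

If leaf $\ell$ has output $F_\ell\in[0,1]$, with $j_\ell$ ones and $a_\ell$ zeros on its path, then
$$g_{h,r}(z)=\sum_\ell F_\ell\,p^{j_\ell}(1-p)^{a_\ell}.\tag{3}$$
Suppose $\operatorname{Re}z>0$. For large $r$, the number $p'=1-|1-p|$ lies in $(0,1)$, and $p'\le|p|$. The leaf probabilities under independent Bernoulli$(p')$ bits sum to one, so
$$|g_{h,r}(z)|\le\sum_\ell\Big(\frac{|p|}{p'}\Big)^{j_\ell}(p')^{j_\ell}(1-p')^{a_\ell}\le\Big(\frac{|p|}{p'}\Big)^Q.$$
Finally, $|p|/p'\to|z|/\operatorname{Re}z$ as $r\to\infty$.

*Part 3.* The tree processes at most $Q$ nodes, each contained in at most $\eta r|\mathfrak H|$ copies. Its depth is thus at most $D=Q\eta r|\mathfrak H|$. Since $|p|+|1-p|\ge1$, equation (3) gives
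$$|g_{h,r}(z)|\le(|p|+|1-p|)^D\le e^{2|p|D}=e^{2Q\eta|z|}.\qquad\square$$

**Proof of Theorem 4.2.** We bound the interpolation error, the size of the weights, and the sampling error.

*Interpolation.* Fix $\lambda>m$ and consider the entire function
$$f(u)=\Big(\frac{1-u}2\Big)^Qg\big(\lambda(1-u)\big).$$
For $|u|<1$ we have $0<|1-u|^2\le2\operatorname{Re}(1-u)$. Lemma 4.1 then gives $|g(\lambda(1-u))|\le(2/|1-u|)^Q$. Hence $|f|\le1$ on the closed unit disc.

Let $B(u)=\prod_i(u_i-u)/(1-u_iu)$, which has modulus one on the unit circle. Inside the disc, the function $B(0)f(u)/(uB(u))$ has at most simple poles at $0,u_1,\dots,u_d$. Its residue is $f(0)$ at $0$ and $-\omega_jf(u_j)$ at $u_j$. Integrating over the unit circle yields
$$\Big|f(0)-\sum_j\omega_jf(u_j)\Big|\le B(0)=\prod_j\Big(1-\frac{m_j}\lambda\Big)\le e^{-dm/(2\lambda)}.$$
Multiplying by $2^Q$ gives
$$\Big|g(\lambda)-\sum_j\omega_j(m_j/\lambda)^Qg(m_j)\Big|\le2^Qe^{-dm/(2\lambda)}.\tag{4}$$

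*Weights.* We have $1-u_iu_j\le2m/\lambda$ and $|u_i-u_j|=|i-j|m/(2d\lambda)$. Therefore
$$\sum_j|\omega_j|\le\sum_{j=1}^d\frac{(4d)^{d-1}}{(j-1)!\,(d-j)!}=\frac{(8d)^{d-1}}{(d-1)!}\le(8e)^{d-1}\le22^{d-1}.\tag{5}$$

*Sampling.* Realize $\mathcal H_{m_j}$ as a prefix of Poisson length of an infinite sample. Part 1 of Lemma 4.1 gives $|\mathbb E\hat g_j-g(m_j)|\le Q/\sqrt{m_j}$.

Replacing one hyper-edge changes $\Phi$ by at most $2Q$. By the bounded differences inequality [12],
$$\Pr\big(|\hat g_j-\mathbb E\hat g_j|\ge s\big)\le2\exp\big(-m_js^2/(2Q^2)\big).$$
Since $m_j\ge m/2$, with probability at least $1-\delta$ we have
$$\max_j|\hat g_j-g(m_j)|\le4Q\sqrt{\ln(2d/\delta)/m}.\tag{6}$$
This event does not depend on $\lambda$. Combining (4), (5) and (6) proves the theorem. $\square$

### A.2 Proofs of Section 4.2

**Proof of Lemma 4.3.** We first compare $\Phi$ with $\nu$, and then $\nu$ with $P$.

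*Feasibility and locality.* We claim that $(My)_i\le N$ throughout. Initially $(My)_i\le1\le N$. While the claim holds, a round increases each row by at most $\varepsilon$. A row that changes contains a hyper-edge of price at most $\Lambda_J$. Nonzero entries of $M$ are at least $1/c$, so after the round that row is at most
$$\ln(c\Lambda_J)+\varepsilon\le\ln(6bc)+\varepsilon J\le N.$$
Thus $y/N$ is feasible, its entries lie in $[0,1]$, and $\Phi(\mathcal H)\le\nu(\mathcal H)$. The schedule is fixed in advance, and each update uses only the weights of a hyper-edge and its neighbors. Hence $\Phi$ is $(\Delta,T)$-local.

*Near-optimality.* Prices never decrease. A hyper-edge with price at most $\Lambda_j$ at the end of phase $j$ would have been updated $R$ times in that phase. Its weight would then be at least $(1+\varepsilon/N)^R/\Delta>N$, which is impossible. So all prices exceed $\Lambda_j$ at that time.

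Let $W_j$ be the value of $W=\sum_ie^{(My)_i}$ after phase $j$. The vector $(e^{(My)_i}/\Lambda_j)_i$ is then dual feasible, so
$$W_j/\Lambda_j\ge\nu(\mathcal H^\Delta).$$
There are at most $2b|\mathcal H|$ rows, so the initial value satisfies $W_0/\Lambda_1\le e|\mathcal H|$.

Suppose a round of phase $j$ increases the weights by amounts $\delta_h$. Each row grows by at most $\varepsilon$, so $W$ grows by at most $e^\varepsilon\sum_h\pi_h\delta_h\le e^\varepsilon\Lambda_j\sum_h\delta_h$. Summation by parts gives, for the final weights,
$$e^\varepsilon\sum_hy_h\ge\sum_{j=1}^J\frac{W_j-W_{j-1}}{\Lambda_j}\ge(1-e^{-\varepsilon})J\,\nu(\mathcal H^\Delta)-e|\mathcal H|.$$
Now $1-e^{-\varepsilon}\ge\varepsilon e^{-\varepsilon}$, and $N\ge e/\varepsilon$ because $c\ge4$. It follows that
$$\Phi(\mathcal H)\ge e^{-3\varepsilon}\nu(\mathcal H^\Delta)-\varepsilon|\mathcal H|\ge\nu(\mathcal H^\Delta)-4\varepsilon|\mathcal H|.$$

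At most $b|\mathcal H|/\Delta$ nodes have degree above $\Delta$, and each carries weight at most $c$ in a feasible packing. Pruning therefore loses at most $cb|\mathcal H|/\Delta=\varepsilon|\mathcal H|$. Hence
$$\nu(\mathcal H)-5\varepsilon|\mathcal H|\le\Phi(\mathcal H)\le\nu(\mathcal H).\tag{7}$$

*From the sample to the space.* It remains to prove
$$P(c/\lambda)-\varepsilon\le\mathbb E\,\nu(\mathcal H_\lambda)/\lambda\le P(c/\lambda).\tag{8}$$
For the upper bound, let $Y_h$ be the total weight that an optimal packing of $\mathcal H_\lambda$ gives to the copies of $h\in\mathfrak H$. Then $y(h)=|\mathfrak H|\,\mathbb EY_h/\lambda$ is feasible for $P(c/\lambda)$ and has value $\mathbb E\nu(\mathcal H_\lambda)/\lambda$.

For the lower bound, let $y$ attain $P(c/\lambda)$, and give each sampled copy of $h$ weight $y(h)$. The total weight $\ell_v$ at node $v$ has mean $\bar\ell_v\le c$ and variance at most $\bar\ell_v$. Removing weight at most $\sum_v(\ell_v-c)_+$ makes the packing feasible. There are two cases.

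- If $\bar\ell_v\ge c/2$, then $\mathbb E(\ell_v-c)_+\le\frac12\sqrt{\bar\ell_v}\le\bar\ell_v/\sqrt c$.
- If $\bar\ell_v<c/2$, then $(\ell_v-c)_+\le(\ell_v-\bar\ell_v)^2/(2c)$, which gives the same bound.

Since $\sum_v\bar\ell_v\le b\lambda$, the expected loss is at most $b\lambda/\sqrt c=\varepsilon\lambda$. This proves (8), which with (7) gives the lemma. $\square$

**Proof of Theorem 4.4.** We have
$$m\le80Q^2k/\ln k+2d\le\Gamma k/\ln k\le k.$$
Every target $\lambda=ck/\tau$ satisfies $m<\lambda\le ck/\varepsilon\le Qk$.

Apply Theorem 4.2 with $\delta=e^{-\sqrt k}$. The first error term is at most $2^Qe^{-2Q}\le\varepsilon/2$. Since $22^d\le22k^{0.155}$ and $\ln k\ge\Gamma$, the second is at most
$$22k^{0.155}\sqrt{\frac{d(\sqrt k+\ln(2d))}{4k}}\le k^{-1/20}\le\varepsilon/2.$$
By Lemma 4.3, for every $\tau$ in the grid,
$$P(\tau/k)-7\varepsilon\le\hat g(ck/\tau)\le P(\tau/k)+\varepsilon.$$
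The bounds on $\hat L$ follow from (1), and those on $\tilde\mu$ follow from Theorem 3.2.

For the running time, insert the hyper-edges one at a time and maintain incidence lists. Each insertion affects at most $Q$ terms of $\Phi$. These can be found and recomputed in a number of operations depending only on $b$ and $\varepsilon$. The weights in (2) take $O(d^2)$ further operations per target. $\square$

**Proof of Theorem 4.5.** Replace (2) by Lagrange interpolation through the points $(m_j,\hat g_j)$. Let $\lambda_*=ck/\varepsilon$ be the largest target. By part 3 of Lemma 4.1,
$$|g(z)|\le G:=e^{6QKc/\varepsilon}\qquad\text{for }|z|\le3\lambda_*.$$
Cauchy's estimate gives $|g^{(d)}|/d!\le G(2\lambda_*)^{-d}$ on $[0,\lambda_*]$. With exact values $g(m_j)$, the interpolation error on this interval is thus at most $G2^{-d}$. Choose a constant $d$ that makes it at most $\varepsilon/2$.

Take $m=\Theta(k^{1-1/(2d)})$. At each target the Lagrange coefficients have total modulus $O((k/m)^{d-1})$. By (6) with $\delta=1/k$, sampling contributes an error of
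$$O\Big((k/m)^{d-1}\sqrt{\log k/m}\Big)=O\big(k^{-1/(4d)}\sqrt{\log k}\big).$$
This is at most $\varepsilon/2$ for large $k$. Conclude as in Theorem 4.4, with $\gamma=1/(2d)$. $\square$

### A.3 Proofs of Section 4.3

**Proof of Lemma 4.6.** Suppose $D\ge k$ hyper-edges are shattered. They contain at most $bD$ nodes, so
$$2^D\le\sum_{i\le k}\binom{bD}i\le(ebD/k)^k.$$
With $x=D/k$, this reads $x\le\log_2(eb)+\log_2x$. Since $\log_2x\le x/2+0.1$, we obtain $x\le2\log_2(3b)$.

For a class of VC-dimension $D$, a sample of size $O((D+1)/\varepsilon^2)$ estimates all means within $\varepsilon$ with probability at least $2/3$ [19, Theorem 6.8]. Take $\varepsilon=(1-a)\mu_0/2$, and return the optimum on the sample minus $\varepsilon$. $\square$

Each lower bound uses two random spaces whose sets of valid $a$-estimates are separated by a fixed threshold. An estimator with success probability $2/3$ then forces the two laws of the sample to have total variation distance at least $1/3$. If the separation and the promise $\mu\ge\mu_0$ hold only with probability $1-o(1)$, the distance must be at least $1/3-o(1)$.

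**Proof of Theorem 4.7.** Let $|V|=bk$ and $p=1/b$. In the *null* space, a hyper-edge is the set of entries of a uniform tuple $(v_1,\dots,v_b)\in V^b$. Here $\mu=\alpha_b$.

In the *planted* space, a uniform $k$-set $\mathcal S$ is fixed first, and the tuple is conditioned to have exactly one entry in $\mathcal S$. Here $\mu=1$. In both spaces each entry is uniform on $V$, so every node has centrality at most $1/k$. We may let the estimator see the tuples.

The conditioning event has probability $(1-p)^{b-1}\ge1/e$. Let $\xi_{\mathcal S}(v)=(\mathbf 1[v\in\mathcal S]-p)/\sqrt{p(1-p)}$. The likelihood ratio of one tuple has an orthonormal expansion
$$\ell_{\mathcal S}=\sum_{I\subseteq[b]}c_I\prod_{i\in I}\xi_{\mathcal S}(v_i),$$
whose coefficients do not depend on $\mathcal S$. We have $c_\emptyset=1$ and $\sum_Ic_I^2\le e$. Uniformity of the entries gives $c_{\{i\}}=0$. For two sets $\mathcal S,\mathcal S'$, under the null,
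$$0\le\mathbb E[\ell_{\mathcal S}\ell_{\mathcal S'}]=\sum_Ic_I^2\rho^{|I|}\le1+2\rho^2,\qquad\text{where }\rho=\frac{|\mathcal S\cap\mathcal S'|-kp}{k(1-p)}.$$
For $m$ samples, the $\chi^2$-divergence of the planted mixture from the null therefore satisfies $1+\chi^2\le\mathbb Ee^{2m\rho^2}$, with $\mathcal S,\mathcal S'$ independent.

The Kearns–Saul inequality [8] states that a Bernoulli$(p)$ variable $Z$ satisfies, for all real $s$,
$$\ln\mathbb Ee^{s(Z-p)}\le\frac{s^2}4\cdot\frac{1-2p}{\ln((1-p)/p)},$$
where the last fraction is read as $1/2$ at $p=1/2$. That fraction is the logarithmic mean of $p$ and $1-p$. It is at most the logarithmic mean of $p$ and $1$, which is $(1-p)/\ln b$.

Exponential moments of a sum drawn without replacement are at most those with replacement [6, Theorem 4]. Since $1-p\ge1/2$, we get $\mathbb Ee^{s\rho}\le e^{s^2/(2k\ln b)}$. With $G$ an independent standard Gaussian and $m\le(k\ln b)/10$,
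$$\mathbb Ee^{2m\rho^2}=\mathbb Ee^{2\sqrt m\,G\rho}\le\Big(1-\frac{4m}{k\ln b}\Big)^{-1/2}<1.3.$$
The total variation distance is thus at most $\frac12\sqrt{0.3}<0.28$.

Finally, let the null output the empty hyper-edge with a tiny positive rational probability. The distance stays below $1/3$, and the null now has $\mu<\alpha_b\le a$. Every valid estimate for the planted space is at least $a$, so no estimator succeeds on both. $\square$

The last two proofs use the following distributions.

**Lemma A.1.** For integers $A\ge10$ and $t\ge1$, let $X=2A^2t^2$. There are random variables $U_0,U_1$ with integer values in $[0,X]$ and rational probabilities such that:

1. $\mathbb EU_0^s=\mathbb EU_1^s$ for $s=1,\dots,t$, and both means equal $1$;
2. $\Pr(U_0>0)\le1/A$ and $\Pr(U_1=1)\ge1-4/A$;
3. $\mathbb EU_i^{4/3}\le C_A$ for $i=0,1$, where $C_A$ depends only on $A$.

**Proof.** Consider the $t+2$ points $1$, $1+A$, and $x_j=1+A^2j^2$ for $1\le j\le t$. Give each point $x$ a weight $w(x)$ proportional to $1/\prod_{x'\ne x}(x-x')$, normalized so that $w(1)=1$. These divided-difference weights alternate in sign and annihilate all polynomials of degree at most $t$. Moreover,
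$$|w(x_j)|=\frac1{Aj^2-1}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{Aj^2-1}\cdot\frac{2(t!)^2}{(t-j)!\,(t+j)!}\le\frac2{(A-1)j^2}.$$
Hence $\sum_j|w(x_j)|\le4/A$. Since $w(1+A)<0$, the positive and negative parts of $w$ have a common mass in $[1,1+4/A]$. Normalize them to probability measures $\zeta_1$ and $\zeta_0$, respectively.

Set $\Pr(U_i=x)=\zeta_i(x)/x$, and put the remaining probability at $0$. Then $\mathbb EU_i^s=\sum_x\zeta_i(x)x^{s-1}$, which gives item 1. Item 2 holds because $\zeta_0$ is supported above $A$ and $\zeta_1(1)\ge1-4/A$. Item 3 follows from the bound on $|w(x_j)|$ and the convergence of $\sum_jj^{-4/3}$. $\square$

From now on, let $A=2\lceil8/a\rceil$, so that $16/a\le A\le18/a$. Let $t=\lceil4\log_2k\rceil$, and let $k$ be large in terms of $a$.

**Proof of Theorem 4.8.** We use the following Chernoff bound: if $Y$ is a sum of independent variables in $[0,B]$ and $y\ge6\,\mathbb EY$, then $\Pr(Y\ge y)\le2^{-y/B}$.

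*Construction.* There are $\lfloor k/b\rfloor\ge k/(2b)$ blocks. Each block has $b$ groups, and each group has $q=Ab$ nodes. In each group $G$, independently fix a uniform *hidden* node $\sigma_G$.

In space $i\in\{0,1\}$, a hyper-edge is generated as follows. Choose a uniform block and draw $U$ with the law of $U_i$. Independently in each group $G$ of the block, take $\sigma_G$ with probability $U/b$, and otherwise take a uniform non-hidden node. This is well defined because $X\le b/2$ for large $k$.

*The optimal values.* In space 1, the hidden nodes have centrality at least $(1-4/A)(1-1/e)\ge1/3$.

In space 0, a hyper-edge contains a hidden node with probability at most $1/A$. Every other node has centrality at most $2b/(k(q-1))\le3/(Ak)$. Thus $\mu\le4/A<a/3$. Choosing one non-hidden node per group shows that $\mu\ge1-e^{-1/(2A)}\ge1/(3A)\ge\mu_0$.

It remains to show that, for a small constant $c_A>0$, samples of size $m\le c_Ak\ln b$ from the two random spaces have distance $o(1)$.

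*Changing one draw.* Keep the hidden nodes common to all draws, and switch the law of $U$ from $U_0$ to $U_1$ one draw at a time. It suffices to show that each switch costs $O(k^{-2})$ in total variation.

Fix the draw being switched. Reveal its block, and reveal all other draws together with their blocks and values of $U$. The revealed data have the same law before and after the switch. Given these data, the hidden nodes are independent. Let $w_G$ be the conditional law of $\sigma_G$, and put
$$r_G=\sum_{v\in G}w_G(v)^2\in[1/q,1].$$
Below, $G$ ranges over the $b$ groups of the block of the switched draw.

Given also its own value $U$, the switched draw picks its nodes independently. In group $G$ it picks $v$ with probability
$$\frac1q+\theta\Big(w_G(v)-\frac1q\Big),\qquad\text{where }\theta=\frac{AU-1}{q-1},\quad|\theta|\le\frac Xb.$$
Its density with respect to uniform choices is therefore $D_\theta=\prod_G\big(1+\theta(qw_G(v_G)-1)\big)$. In $L^2$ of the uniform measure,
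$$\langle D_\theta,D_{\theta'}\rangle=\prod_G\big(1+\theta\theta'(qr_G-1)\big).$$

Let $\theta_i$ be the value of $\theta$ at $U_i$. Let $e_s$ be the $s$-th elementary symmetric polynomial in the non-negative numbers $qr_G-1$. Then
$$\|\mathbb ED_{\theta_0}-\mathbb ED_{\theta_1}\|_2^2=\sum_se_s\,(\mathbb E\theta_0^s-\mathbb E\theta_1^s)^2.$$
The terms with $s\le t$ vanish by Lemma A.1, and $e_s\le(q\sum_Gr_G)^s/s!$. So the conditional total variation distance satisfies
$$\mathrm{TV}^2\le\sum_{s>t}\frac{\kappa^s}{s!},\qquad\text{where }\kappa=\frac{AX^2}b\sum_Gr_G.\tag{9}$$

*The hidden nodes remain uncertain.* Call the revealed blocks and values of $U$ the *design*. Let
$$Y=\sum(1+AU^{4/3}),$$
where the sum is over the other draws that fall in the block of the switched draw. This is a sum of independent variables in $[0,2AX^{4/3}]$, and $\mathbb EY\le(2bm/k)(1+AC_A)$. Choose $c_A$ so that $\mathbb EY\le(b\ln b)/120$. Since $X=O(\log^2k)$ and $b\ge(\ln k)^{16}$, we have $Y\le(b\ln b)/20$ except with probability at most $k^{-2}$.

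Fix such a design and a group $G$. Let $\mathbb E_*$ refer to the law under which $\sigma_G$ and the revealed nodes in $G$ are independent and uniform. Let $\ell$ be the density of their true joint law with respect to this one.

Given $\sigma_G$, the density $\ell$ is a product over draws. A draw with value $U$ contributes to $\mathbb E_*\ell^{4/3}$ the factor
$$\frac{(AU)^{4/3}}q+\frac{q-1}q\Big(\frac{(1-U/b)q}{q-1}\Big)^{4/3}\le1+\frac{1+AU^{4/3}}b.$$
Thus $\mathbb E_*\ell^{4/3}\le e^{Y/b}\le b^{1/20}$. Also $\mathbb E_*w_G(\sigma_G)^4\le\mathbb E_*w_G(\sigma_G)=1/q$. Hölder's inequality gives, conditionally on the design,
$$\mathbb E\,r_G=\mathbb E\,w_G(\sigma_G)=\mathbb E_*[\ell\,w_G(\sigma_G)]\le b^{1/20}q^{-1/4}\le b^{-1/5}.$$

Given the design, the variables $r_G$ are independent. Hence $\sum_Gr_G\le6b^{4/5}$ except with probability at most $2^{-6b^{4/5}}\le k^{-2}$. In that case,
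$$\kappa\le6AX^2b^{-1/5}=O\big((\log k)^{4/5}\big)\le t/6.$$
Then (9) gives $\mathrm{TV}^2\le\sum_{s>t}(e\kappa/s)^s\le2^{-t}\le k^{-4}$.

Each switch therefore costs at most $3k^{-2}$. The total distance is at most $3m/k^2=o(1)$. $\square$

**Proof of Proposition 4.9.** Take $n=Ak/2$ nodes with independent weights distributed as $U_i$. A hyper-edge is a single node, chosen with probability proportional to its weight. Since $X=O(\log^2k)$, Chebyshev's inequality shows that the following hold with probability $1-o(1)$.

- The total weight lies in $[n/2,2n]$.
- For $i=0$, at most $k$ nodes have positive weight. Hence $\mu=1$.
- For $i=1$, at least $k$ nodes have weight $1$, and the nodes of larger weight have total weight at most $5n/A$. Hence $\mu_0\le1/A\le\mu\le14/A<a$.

Let $\vartheta=t/(4eX)$. Observe each node of weight $U$ an independent Poisson$(\vartheta U)$ number of times, and list the observations in random order. With probability $1-o(1)$ there are at least $\vartheta n/4=\Omega(k/\log k)$ of them. Given their number and the weights, they are independent draws from the space. So they can be used to run any estimator that needs at most $\vartheta n/4$ samples.

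Expand $e^{-\vartheta U}(\vartheta U)^j/j!$ in powers of $U$ and use the equality of the first $t$ moments. The two laws of a single count have distance at most
$$\sum_{s>t}\frac{(2\vartheta X)^s}{s!}\le2^{-t}.$$
The counts of different nodes are independent, so the total distance is at most $n2^{-t}=o(1)$. No such estimator can succeed in both cases. $\square$
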